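\documentclass[onecolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[all]{xy}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\Ent}{\bar{\Gamma}^{*}}

\begin{document}

\title{Lattices with Finitely Many non-Shannon Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the closed entropy regions of an infinite family of lattices of
functional dependencies for which the Shannon inequalities are not sufficient.
One of these lattices has 52 elements and exactly one non-Shannon inequality,
and for every $N$ there is a lattice with exactly $N$. The lattices are built
from bundles of strands of length $s$. If no bundle has more than $s$ strands,
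the region is an explicit polyhedral cone, and it is generated by linear random
variables in any prescribed prime characteristic. If some bundle is larger,
infinitely many inequalities are needed. It also follows that no finite list
of excluded meet-subsemilattices characterizes the Shannon lattices.
\end{abstract}

\section{Introduction}

Entropy is non-negative, increasing and submodular. The consequences of these
three properties are called Shannon inequalities. Zhang and Yeung \cite{ZY}
found an inequality for four random variables that is not of this kind, and
Mat\'u\v{s} \cite{Matus} proved that no finite list of linear inequalities is
complete for four variables.

Harremo\"es \cite{H15} asked what happens when the variables are subject to
functional dependencies. The dependencies are encoded by a lattice, which he
calls a Shannon lattice if the Shannon inequalities describe its closed entropy
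region. He gave classes of Shannon lattices, among them the planar modular
lattices. He also exhibited a non-Shannon lattice with 11 elements, and stated
that the method of Mat\'u\v{s} gives infinitely many inequalities on it. Later
he conjectured that the Shannon lattices are characterized by a single excluded
subsemilattice \cite{H18}. For Markov random fields Ke and Chen \cite{KC} have
proved a characterization of this type.

In this line of work a region has been determined only when it is the Shannon
region. It is therefore natural to ask whether non-Shannon inequalities can
ever complete the description of a lattice, or whether one of them always
brings infinitely many others with it. Some two-dimensional faces of the
entropy region are known exactly \cite{LCC}. R.~Chen \cite{ChenImages} has
shown that a large class of cones occur as linear images of entropy regions,
but such an image forgets almost all the entropies. In general, membership in
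the closed entropy region and validity of an inequality are both undecidable
\cite{Yashfe,ChenUndec}. As far as we know, the region of a non-Shannon lattice
has never been determined, or even shown to be polyhedral.

In this paper we place the 11-element lattice in a family
$L(s;m_1,\dots,m_r)$, in which it is $L(1;2)$, and we find the number of
non-Shannon inequalities of every member. If all $m_a\le s$, the number is
\begin{equation}\label{eq:count}
\sum_{a<b}\ \sum_{n\ge s+3}\binom{m_a+m_b}{n},
\end{equation}
and we give the complete list. Otherwise the number is infinite. In particular,
one explicit inequality together with the Shannon inequalities describes the
whole region of $L(3;3,3)$. In the finite case subgroups of elementary Abelian
groups generate the region. Thus the failure of the Shannon inequalities on a
lattice does not force the use of non-Abelian groups.

The proofs use several known tools. The inequalities come from the copy lemma
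\cite{ZY,DFZ}, applied repeatedly. Repeated copying is also central in
\cite{Matus} and \cite{ChenUndec}, and the chain-like shape of our inequalities
is reminiscent of Kinser's inequalities for subspaces \cite{Kinser}. The
matching construction uses generic linear maps whose ranks are tested on
routings, as in network coding \cite{KM}. For the infinite case we follow Kaced
and Romashchenko \cite{KR} and exhibit a conditional inequality that cannot be
made unconditional. The new ingredient is a family of lattices on which the
outer bound from copying and the inner bound from linear algebra coincide. The
longer proofs are in the appendices.

\section{The entropy region of a lattice}

All lattices are finite and all random variables take finitely many values.
A \emph{realization} of a lattice $L$ is a family of random variables $X_a$,
$a\in L$, such that $X_{a\vee b}$ and $(X_a,X_b)$ determine each other. The
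function $h(a)=H(X_a)$ is then called \emph{entropic}. It is a
\emph{polymatroid function}: it is non-negative and increasing, and
\[
h(a)+h(b)\ge h(a\vee b)+h(a\wedge b).
\]
As in \cite{H15}, $\Gamma(L)$ is the cone of polymatroid functions and
$\Ent(L)$ is the closure of the set of entropic functions. A realization is
\emph{linear} if $X_a$ is the coset $\Omega+V_a$, where $\Omega$ is uniformly
distributed on a finite vector space and the $V_a$ are subspaces.

The set $\Ent(L)$ is a convex cone, by the usual argument. Entropies of
independent realizations add. If we use $n$ independent copies of a realization
with probability $t/n$, and otherwise give all variables a blank value, then
the entropies tend to $th$ as $n\to\infty$. The cone has non-empty interior,
because the constant function $1$ and the indicator functions of the sets
$\{b: b\not\le a\}$ are realized by one fair bit and span $\mathbb{R}^L$.

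\begin{defn}
The \emph{number of non-Shannon inequalities} of $L$, denoted $\nu(L)$, is the
least number of linear inequalities that must be added to those of $\Gamma(L)$
in order to define $\Ent(L)$. If no finite number suffices, $\nu(L)=\infty$.
\end{defn}

Thus $L$ is a Shannon lattice when $\nu(L)=0$, and $\Ent(L)$ is polyhedral
exactly when $\nu(L)<\infty$.

\section{Strand lattices}

Let $s\ge1$, $r\ge 1$ and $m_1,\dots,m_r\ge2$, and put $k=m_1+\dots+m_r$.
Divide $\{1,\dots,k\}$ into consecutive intervals of lengths $m_1,\dots,m_r$,
called \emph{bundles}. Let $P$ consist of the \emph{points}
\[
x_j\quad(1\le j\le s),\qquad p_{ij}\quad(1\le i\le k,\ 0\le j\le s).
\]
We call $p_{i0},\dots,p_{is}$ \emph{strand} $i$. The \emph{closed sets} are
$\emptyset$, $P$, the single points, and the sets
\begin{align*}
e&=\{p_{10},\dots,p_{k0}\},\\
\ell_{ij}&=\{p_{i,j-1},\,x_j,\,p_{ij}\}&&(1\le i\le k,\ 1\le j\le s),\\
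t_i&=\{p_{i's}: i'\le i\text{ and $i'$ is in the bundle of $i$}\}&&(1\le i\le k).
\end{align*}
For a bundle $G$ put $t_G=t_{\max G}$. Closed sets other than $P$ are
\emph{proper}. The maximal proper sets are $e$, the $\ell_{ij}$ and the $t_G$.
We call them \emph{blocks}. Two blocks share at most one point, so an
intersection of closed sets is closed.

\begin{defn}
The \emph{strand lattice} $L(s;m_1,\dots,m_r)$ is the family of closed sets
ordered by \emph{reverse} inclusion.
\end{defn}

\begin{figure}[tbh]
\[
\xymatrix@R=14pt{ & & \emptyset\\
p_{10}\ar@{-}[urr] & p_{20}\ar@{-}[ur] & x_1\ar@{-}[u] & p_{11}\ar@{-}[ul] & p_{21}\ar@{-}[ull]\\
e\ar@{-}[u]\ar@{-}[ur] & \ell_{11}\ar@{-}[ul]\ar@{-}[ur]\ar@{-}[urr] & &
\ell_{21}\ar@{-}[ull]\ar@{-}[ul]\ar@{-}[ur] & t_2\ar@{-}[ul]\ar@{-}[u]\\
 & & P\ar@{-}[ull]\ar@{-}[urr]\ar@{-}[ul]\ar@{-}[ur]}
\]
\caption{The lattice $L(1;2)$ is the 11-element lattice of \cite{H15}.}
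\end{figure}

This lattice has $2ks+2k+s-r+3$ elements. The join of $S$ and $S'$ is
$S\cap S'$, and the largest element is $\emptyset$. In a realization we write
$\Omega=X_\emptyset$. Every $X_S$ is a function of $\Omega$, and the variables
of two disjoint closed sets together determine $\Omega$.

It is convenient to work with
\[
d(S)=h(\emptyset)-h(S),
\]
which equals $H(\Omega\mid X_S)$ in a realization. For a polymatroid function
$h$, the function $d$ increases with $S$ under inclusion, $d(\emptyset)=0$, and
\begin{equation}\label{eq:super}
d(S)+d(S')\le d(S\cap S')+d(T)\qquad\text{for every closed }T\supseteq S\cup S'.
\end{equation}
Put
\[
\delta_{ij}=d(\ell_{ij})-d(x_j)-d(p_{i,j-1}),\qquad
\gamma_i=d(p_{is})-\sum_{j=1}^s\delta_{ij}.
\]
In a realization $\delta_{ij}=I(X_{x_j};X_{p_{i,j-1}}\mid X_{\ell_{ij}})$.
Applying \eqref{eq:super} to pairs of points in $\ell_{ij}$ and in $e$ gives
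$\delta_{ij}\ge0$ and
\begin{align}
d(p_{ij})&\le d(p_{i,j-1})+\delta_{ij},\label{eq:keep}\\
d(p_{ij})&\le d(x_j)+\delta_{ij},\label{eq:switch}\\
d(p_{i0})+d(p_{i'0})&\le d(e)\qquad(i\ne i').\label{eq:start}
\end{align}

A set $J$ of strands is \emph{admissible} if it meets at most two bundles. For
such a set we consider the inequality
\begin{equation}\label{eq:main}
\sum_{i\in J}\gamma_i\ \le\ d(e)+\sum_{j=1}^s d(x_j).
\end{equation}
By \eqref{eq:keep} we have
$\gamma_i\le d(p_{ij})-\delta_{i1}-\dots-\delta_{ij}$. Together with
\eqref{eq:switch} this gives
\begin{equation}\label{eq:gamma}
\gamma_i\le d(p_{ij})\quad(0\le j\le s),\qquad
\gamma_i\le d(x_j)\quad(1\le j\le s).
\end{equation}
So each $d(x_j)$ bounds any one $\gamma_i$, and by \eqref{eq:start} the term
$d(e)$ bounds the sum of any two. Hence \eqref{eq:main} is a Shannon inequality
when $|J|\le s+2$. Our main result is that for small bundles the remaining
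instances complete the description.

\begin{thm}\label{thm:finite}
Let $L$ be a strand lattice in which every bundle has at most $s$ strands. Then
$\Ent(L)$ consists of the polymatroid functions that satisfy \eqref{eq:main}
for all admissible $J$ with $|J|\ge s+3$. If such a function is integer valued,
then for every prime $q$ a positive multiple of it has a linear realization in
characteristic $q$.
\end{thm}

The condition on the bundles is sharp.

\begin{thm}\label{thm:infinite}
If some bundle of a strand lattice $L$ has more than $s$ strands, then
$\nu(L)=\infty$.
\end{thm}

The case $L(1;2)$ is the statement in \cite{H15} about the 11-element lattice.

\section{Counting the inequalities}

\begin{cor}\label{cor:count}
If all $m_a\le s$, then $\nu(L(s;m_1,\dots,m_r))$ is the number
\eqref{eq:count}.
\end{cor}
\begin{IEEEproof}
An admissible set with at least $s+3$ strands meets exactly two bundles, so
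\eqref{eq:count} counts the inequalities in Theorem~\ref{thm:finite}. Fix one
such set $J$. Let $d(p_{ij})$ be $1$ for $i\in J$ and $0$ otherwise, and put
\[
d(x_j)=1,\quad d(\ell_{ij})=2,\quad d(e)=|J|-s-1,\quad
d(t_i)=\sum_{p\in t_i}d(p),\quad d(P)=h(\emptyset)=2k .
\]
Since $d(e)\ge2$, inequality \eqref{eq:super} holds inside every block. It
holds for $T=P$ because $d(S)\le k$ for proper $S$. So $h$ is a polymatroid
function. We have $\gamma_i=1$ for $i\in J$ and $\gamma_i=-s$ otherwise, and
the right side of \eqref{eq:main} is $|J|-1$. Thus $h$ violates the inequality
for $J$ and no other. The inequalities therefore define distinct facets of the
full-dimensional cone $\Ent(L)$, and none of them is a Shannon inequality.
Every finite description must contain a positive multiple of each.
\end{IEEEproof}

\begin{example}
The lattice $L(3;3,3)$ has 52 elements. Its only non-Shannon inequality is
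\[
\sum_{i=1}^6H(\Omega\mid X_{p_{i3}})\le H(\Omega\mid X_e)
+\sum_{j=1}^3H(\Omega\mid X_{x_j})
+\sum_{i=1}^6\sum_{j=1}^3 I(X_{x_j};X_{p_{i,j-1}}\mid X_{\ell_{ij}}).
\]
For the polymatroid function in the proof above the two sides are $6$ and $5$.
\end{example}

\begin{cor}
Every value in $\{0,1,2,\dots\}\cup\{\infty\}$ is the number of non-Shannon
inequalities of a finite lattice.
\end{cor}
\begin{IEEEproof}
The lattice $L(4;4,3,\dots,3)$ with $N$ bundles of size three has $\nu=N$, and
$L(1;2)$ has $\nu=\infty$.
\end{IEEEproof}

A finite value can be large compared with the lattice. For instance $L(s;s,s)$
has $4s^2+5s+1$ elements and $(\tfrac12-o(1))4^s$ non-Shannon inequalities. We
do not know the least size of a lattice with $0<\nu<\infty$.

\section{Minimal non-Shannon lattices}

By a \emph{subsemilattice} of $L$ we mean a subset that is closed under
$\wedge$ and has a largest element, so that it is itself a lattice.

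\begin{cor}
For $s\ge3$ the lattice $L=L(s;s,3)$ has exactly one non-Shannon inequality,
and all its proper subsemilattices are Shannon lattices.
\end{cor}
\begin{IEEEproof}
By Corollary~\ref{cor:count} the only non-Shannon inequality is
\eqref{eq:main} for the set of all $s+3$ strands. Let $M$ be a proper
subsemilattice and let $h$ be an integer valued polymatroid function on $M$. If
the top of $L$ is not in $M$, adjoin it and give it the largest value of $h$.
We still have $M\ne L$, because $L$ without its top has no largest element.
Every other element of $L$ is a meet of points, so some point $p$ is not in $M$.

Extend $h$ to $L$ by $h(a)=h(\bar a)$, where $\bar a$ is the least element of
$M$ above $a$. This is a polymatroid function \cite[proof of Prop.~5]{H15}, and
$d(p)=0$. By \eqref{eq:gamma} some $\gamma_i\le0$, so \eqref{eq:main} follows
from the Shannon inequality for the other $s+2$ strands. By
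Theorem~\ref{thm:finite} a positive multiple of $h$ has a realization. In it
$X_a$ and $X_{\bar a}$ have equal entropy and therefore determine each other.
So it restricts to a realization of $M$. The integer valued functions generate
$\Gamma(M)$, and hence $M$ is a Shannon lattice.
\end{IEEEproof}

Any list of excluded subsemilattices that characterizes the Shannon lattices
must therefore contain every $L(s;s,3)$ with $s\ge3$. In particular the
conjecture of \cite{H18} is false.

\appendices

\section{Proof of Theorem \ref{thm:finite}: the inequalities}\label{app:A}

In this appendix the bundles may have any size. Fix a realization. Let $U$ be a
random variable jointly distributed with $\Omega$, fix $j$, and put
$Y=X_{x_j}$. We \emph{copy $U$ over $Y$} $n$ times as follows. Given $Y$, draw
$U_1,\dots,U_n$ from the conditional distribution of $U$ given $Y$,
independently of each other and of $(\Omega,U)$. Put $U'=(U_1,\dots,U_n)$.

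\begin{lem}\label{lem:copy}
For every strand $i$,
\begin{align}
I(U';\Omega\mid X_{p_{ij}})&\le
n\bigl(I(U;\Omega\mid X_{p_{i,j-1}})+\delta_{ij}\bigr),\label{eq:c1}\\
H(\Omega\mid U')&\le H(\Omega\mid U)+d(x_j),\label{eq:c2}\\
H(X_e\mid U')&\le H(X_e\mid U)+d(x_j)+H(\Omega)/n.\label{eq:c3}
\end{align}
\end{lem}
\begin{IEEEproof}
Put $\Lambda=X_{\ell_{ij}}$ and $X=X_{p_{i,j-1}}$. The variable $\Lambda$ is a
function of each of $X$, $Y$ and $X_{p_{ij}}$. The chain rule and the
conditional independence of the copies give
\[
I(U';\Omega\mid X_{p_{ij}})\le I(U';\Omega\mid\Lambda)
=I(U';Y\mid\Lambda)\le nI(U;Y\mid\Lambda).
\]
Moreover
\[
I(U;Y\mid\Lambda)\le I(X;Y\mid\Lambda)+I(U;Y\mid X)
\le\delta_{ij}+I(U;\Omega\mid X).
\]
This proves \eqref{eq:c1}. Next,
$H(\Omega\mid U')\le H(Y\mid U_1)+H(\Omega\mid Y)$ and
$H(Y\mid U_1)=H(Y\mid U)\le H(\Omega\mid U)$. This proves \eqref{eq:c2}.
Finally,
\[
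H(X_e\mid U')\le H(X_e\mid U)+I(\Omega;U\mid U')
\le H(X_e\mid U)+H(\Omega\mid Y)+I(Y;U\mid U').
\]
Put $U_{n+1}=U$. The variables $U_1,\dots,U_{n+1}$ are i.i.d.\ given $Y$, so
the numbers
\[
I(Y;U_a\mid U_1,\dots,U_{a-1})=H(U_a\mid U_1,\dots,U_{a-1})-H(U\mid Y)
\]
do not increase with $a$. Their sum is at most $H(Y)$, and the last one is
$I(Y;U\mid U')$. This proves \eqref{eq:c3}.
\end{IEEEproof}

Start with $X_e$ and apply the lemma for $j=1,\dots,s$ in turn, each time to
the variable produced by the previous step. From now on $U$ denotes the final
variable. Put $u(S)=H(\Omega\mid X_S,U)\ge0$. Since
$I(X_e;\Omega\mid X_{p_{i0}})=0$, inequality \eqref{eq:c1} gives
\begin{equation}\label{eq:u}
u(p_{is})=d(p_{is})-I(U;\Omega\mid X_{p_{is}})
\ge d(p_{is})-n^s\sum_j\delta_{ij}.
\end{equation}
The function $S\mapsto H(X_S\mid U)$ is a polymatroid function, so $u$
satisfies \eqref{eq:super}. Adding the points of $t_G$ one at a time we get
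\begin{equation}\label{eq:tail}
\sum_{i\in G}u(p_{is})\le u(t_G).
\end{equation}
If the closed set $S$ is disjoint from $t_G$, then also
\begin{equation}\label{eq:disjoint}
u(t_G)+u(S)\le u(P)\le H(\Omega\mid U).
\end{equation}

Now take $n=1$ and let $J$ be admissible. Use \eqref{eq:u}, \eqref{eq:tail},
and \eqref{eq:disjoint} with $S=t_{G'}$ or $S=\emptyset$, and then
\eqref{eq:c2}. We obtain
\[
\sum_{i\in J}\gamma_i\le\sum_{i\in J}u(p_{is})\le H(\Omega\mid U)
\le d(e)+\sum_jd(x_j).
\]
So \eqref{eq:main} holds for entropic functions, and by continuity on
$\Ent(L)$.

\section{Proof of Theorem \ref{thm:finite}: the construction}

The cone described in the theorem is generated by its integer points, so it
remains to prove the last statement of the theorem. Let $h$ be an integer
valued polymatroid function that satisfies \eqref{eq:main} for all admissible
$J$. Recall that this is automatic for $|J|\le s+2$. We look for subspaces with
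\begin{equation}\label{eq:goal}
\dim V_S=d(S),\qquad V_S\cap V_{S'}=V_{S\cap S'}.
\end{equation}

\subsection{Generic subspaces}

Put $\varepsilon_i=d(t_i)-\sum_{p\in t_i}d(p)$. Along a bundle these numbers
start at $0$, and by \eqref{eq:super} they do not decrease. Choose pairwise
disjoint sets $E$, $Z_j$, $D_{ij}$, $M_G$ of sizes $d(e)$, $d(x_j)$,
$\delta_{ij}$, $\varepsilon_{\max G}$. For $i\in G$ choose nested subsets
$M_i\subseteq M_G$ of sizes $\varepsilon_i$. Put $D_i=\bigcup_jD_{ij}$. We take
the union of all these sets as a basis of a vector space over a field
$\mathbb K$ of rational functions over $\mathbb F_q$.

To each proper closed set $S$ we assign a list $B_S$ of $d(S)$ vectors.
\begin{itemize}
\item $B_\emptyset$ is empty, $B_e=E$ and $B_{x_j}=Z_j$.
\item $B_{\ell_{ij}}$ is the concatenation of $B_{p_{i,j-1}}$, $Z_j$ and
$D_{ij}$.
\item $B_{p_{ij}}$ consists of $d(p_{ij})$ linear combinations of
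$B_{\ell_{ij}}$, or of $B_e$ if $j=0$. Every coefficient is a new
indeterminate.
\item $B_{t_i}$ is the concatenation of $M_i$ and the lists $B_p$ for
$p\in t_i$.
\end{itemize}
Let $V_S$ be the span of $B_S$. Then $\dim V_S\le d(S)$, and $S\subseteq S'$
implies $V_S\subseteq V_{S'}$. Given these two facts, \eqref{eq:goal} for
proper sets is equivalent to the rank bounds
\begin{equation}\label{eq:rank}
\dim(V_S+V_{S'})\ge d(S)+d(S')-d(S\cap S'),
\end{equation}
where $S=S'$ is allowed.

It is enough to treat pairs inside one block and pairs of distinct blocks.
Indeed, if $S$ and $S'$ lie in the blocks $T$ and $T'$, those cases give
\[
V_S\cap V_{S'}=V_S\cap V_{T\cap T'}\cap V_{S'}
=V_{S\cap T'}\cap V_{S'}=V_{S\cap S'}.
\]
Substituting values for the indeterminates cannot increase a rank. So we may
prove \eqref{eq:rank} by a substitution that depends on the pair.

\subsection{Routings}

A \emph{routing} of strand $i$ is a sequence of sets $R_{ij}$ of $d(p_{ij})$
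basis vectors such that
\[
R_{i0}\subseteq E,\qquad R_{ij}\subseteq R_{i,j-1}\cup Z_j\cup D_{ij}.
\]
If all strands are routed, a substitution of zeros and ones turns each
$B_{p_{ij}}$ into $R_{ij}$. Every list then consists of basis vectors, and a
rank is found by counting distinct vectors. Only the lists $B_{t_i}$ can
contain repetitions.

We say that the strand \emph{keeps} at $j$ if
$R_{ij}\subseteq R_{i,j-1}\cup D_{ij}$, and that it \emph{switches} at $j$ if
$R_{ij}\subseteq Z_j\cup D_{ij}$. By \eqref{eq:keep} and \eqref{eq:switch} both
moves are possible, whatever the earlier sets are. By \eqref{eq:start} any two
strands can be given disjoint initial sets $R_{i0}$. Below, a strand keeps
wherever nothing else is specified.

\emph{1) Pairs inside $e$ or $\ell_{ij}$.} Only pairs of distinct points need
attention. For two points of $e$ use disjoint initial sets. In $\ell_{ij}$ the
set $R_{i,j-1}$ is always disjoint from $Z_j$. The set $R_{ij}$ is disjoint
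from $Z_j$ if the strand keeps at $j$, and from $R_{i,j-1}$ if it switches.

\emph{2) Two of the blocks $e$, $\ell_{ij}$.} For $\ell_{ij}$ and
$\ell_{i'j'}$ with $i\ne i'$ use disjoint initial sets. The two lists then
share exactly $Z_j$ if $j=j'$, and nothing otherwise. For the remaining pairs
write $\ell_{i0}=e$, and consider $\ell_{ij}$ and $\ell_{ij'}$ with $j<j'$. If
$j'=j+1$, the lists share exactly $R_{ij}$. If $j'>j+1$, a switch at $j'-1$
makes them disjoint.

\emph{3) The blocks $t_G$ and $e$, and pairs inside $t_G$.} Since $|G|\le s$,
the strands $i\in G$ can switch at distinct positions $\sigma(i)$. Then the
sets $R_{is}\subseteq Z_{\sigma(i)}\cup D_i$ are disjoint from each other and
from $E$. This settles the pair $t_G,e$. It also shows that $B_{t_G}$ is
linearly independent. For $S,S'\subseteq t_G$ the lists $B_S$ and $B_{S'}$ are
sublists of $B_{t_G}$ with common part $B_{S\cap S'}$, so these pairs are
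settled as well.

\emph{4) The blocks $t_G$ and $\ell_{aj}$.} Put $G'=G\setminus\{a\}$ if $j=s$,
and $G'=G$ otherwise. We must make the sets $R_{is}$, $i\in G'$, disjoint from
each other and from $B_{\ell_{aj}}$. Since $|G'|\le s$, there is an injection
\[
\sigma:G'\to\{0,1,\dots,s\}\setminus\{j\}
\]
with $\sigma(a)=s$ if $a\in G'$. If $\sigma(i)\ge1$, let strand $i$ switch at
$\sigma(i)$, so that $R_{is}\subseteq Z_{\sigma(i)}\cup D_i$. If
$\sigma(i)=0$, then $i\ne a$. We choose $R_{i0}$ disjoint from $R_{a0}$, and
have $R_{is}\subseteq R_{i0}\cup D_i$. Strand $a$ keeps before position $j$, so
\[
B_{\ell_{aj}}\subseteq R_{a0}\cup Z_j\cup D_{a1}\cup\dots\cup D_{aj}.
\]
If $a\in G'$, then $j<s$ and $R_{as}\subseteq Z_s\cup D_{as}$. All the required
sets are therefore disjoint.

\emph{5) Two blocks $t_G$ and $t_{G'}$.} This is the only case that uses
\eqref{eq:main}. Apply it to $J=\{i\in G\cup G':\gamma_i>0\}$. It gives
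pairwise disjoint sets
\[
Q_i\subseteq E\cup Z_1\cup\dots\cup Z_s,\qquad
|Q_i|=\max(\gamma_i,0)\qquad(i\in G\cup G').
\]
It suffices to route each of these strands so that
$R_{is}\subseteq Q_i\cup D_i$. Fix $i$ and put
\[
T_j=\bigl(Q_i\cap(E\cup Z_1\cup\dots\cup Z_j)\bigr)\cup D_{i1}\cup\dots\cup D_{ij}.
\]
We choose $R_{ij}$ inductively so that it is contained in $T_j$ or contains
$T_j$. This is possible for $j=0$. If $R_{i,j-1}\subseteq T_{j-1}$, let the
strand keep at $j$, which gives $R_{ij}\subseteq T_j$. If
$T_{j-1}\subseteq R_{i,j-1}$, then
$T_j\subseteq R_{i,j-1}\cup Z_j\cup D_{ij}$, and we can take a subset or a
superset of $T_j$ of the required size. Finally,
$|T_s|\ge\gamma_i+\sum_j\delta_{ij}=d(p_{is})$, so
$R_{is}\subseteq T_s=Q_i\cup D_i$.

This proves \eqref{eq:goal} and \eqref{eq:rank} over $\mathbb K$ for all proper
closed sets.

\subsection{The random variables}

By \eqref{eq:super} every sum $V_S+V_{S'}$ has dimension at most $d(P)$. Map
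the whole space to a space of dimension $d(P)$ by a matrix of new
indeterminates. This map is injective on each of these sums, so
\eqref{eq:rank} holds for the images.

Each instance of \eqref{eq:rank} is witnessed by a minor that is a non-zero
polynomial over $\mathbb F_q$. In a sufficiently large finite extension
$\mathbb F$ of $\mathbb F_q$ we can substitute values at which none of these
finitely many minors vanishes. The inclusions and the bounds
$\dim V_S\le d(S)$ survive any substitution. We therefore get subspaces of
$V_P=\mathbb F^{d(P)}$ that satisfy \eqref{eq:goal} for all closed sets.

Embed $V_P$ in $\mathbb F^{h(\emptyset)}$, let $\Omega$ be uniform on this
space, and put $X_S=\Omega+V_S$. By \eqref{eq:goal} this is a realization, and
$H(X_S)=h(S)\log|\mathbb F|$. This completes the proof of
Theorem~\ref{thm:finite}.

\section{Proof of Theorem \ref{thm:infinite}}

\subsection{A conditional inequality}

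We may assume that the first bundle $G$ contains $J=\{1,\dots,s+1\}$. Put
\[
\Phi=\sum_{j=1}^sd(x_j)-\sum_{i\in J}d(p_{is}),\qquad
\Delta=\sum_{i\in J}\sum_{j=1}^s\delta_{ij}.
\]
Use the variable $U$ of Appendix~\ref{app:A} with an arbitrary $n$. By
\eqref{eq:tail}, by \eqref{eq:disjoint} with $S=e$, and by \eqref{eq:c3},
\[
\sum_{i\in J}u(p_{is})\le H(\Omega\mid U)-u(e)=H(X_e\mid U)
\le\sum_jd(x_j)+\frac{s\,h(\emptyset)}{n}.
\]
With \eqref{eq:u} this gives $\Phi+n^s\Delta+s\,h(\emptyset)/n\ge0$ on
$\Ent(L)$, for every $n$. Hence $\Delta=0$ implies $\Phi\ge0$ on $\Ent(L)$.

Suppose that $\Ent(L)$ is polyhedral. Each of its finitely many generators has
$\Delta\ge0$, and has $\Phi\ge0$ if $\Delta=0$. So there is a constant
$\lambda>0$ such that
\begin{equation}\label{eq:lambda}
\Phi+\lambda\Delta\ge0\qquad\text{on }\Ent(L).
\end{equation}
We construct a realization that violates \eqref{eq:lambda}. Entropies are in
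bits.

\subsection{Four variables}

The following distribution is in the spirit of the examples in \cite{KR}, but
it satisfies the functional dependencies that we need exactly. Let $N\ge2$ and
$\theta>1$. Walk once around the boundary of the square $[0,N]^2$ in $4N$ unit
steps. Give the steps the weights $1,\theta,\dots,\theta^{N-1}$ along the first
and third sides, and $\theta^{N-1},\dots,\theta,1$ along the other two. Let $D$
be a step chosen with probability proportional to its weight, and let $C$ be an
independent fair bit. Let $(A,B)$ be the starting point of $D$ if $C=0$, and
its end point if $C=1$. Put $\omega=(C,D)$.

The triple $(A,B,C)$ determines $\omega$. Two distinct outcomes with the same
$D$ differ in $C$ and in exactly one of $A$ and $B$. In particular
\begin{equation}\label{eq:onebit}
H(\omega\mid A,D)+H(\omega\mid B,D)=1.
\end{equation}

We have $\Pr(C=0\mid A,B)=\frac12+\eta\varphi(A,B)$ with
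$\eta=\frac{\theta-1}{2(\theta+1)}$. Here $\varphi$ is $0$ at the corners, $1$
elsewhere on the first and third sides, and $-1$ elsewhere on the other two.
Let $\theta\to1$ with $N$ fixed. The distribution of $(A,B)$ tends to the
uniform distribution on the $4N$ boundary points. Expanding the binary entropy
to second order gives
\[
I(C;A,B)\sim\frac{2\eta^2}{\ln2}\,\mathbb E\varphi^2,\qquad
I(C;B\mid A)\sim\frac{2\eta^2}{\ln2}\,\mathbb E\operatorname{Var}(\varphi\mid A),
\]
where the moments refer to the uniform distribution. Now
$\mathbb E\varphi^2=\frac{N-1}{N}$. The conditional variance vanishes unless
$A\in\{0,N\}$. This event has probability $\frac{N+1}{2N}$, and on it the
variance is $\frac{2(N-1)}{(N+1)^2}$. The same holds with $A$ and $B$
exchanged. Therefore
\[
\frac{I(C;B\mid A)+I(C;A\mid B)}{I(C;A,B)}\longrightarrow\frac{2}{N+1}.
\]
We choose $N$ large and then $\theta$ close to $1$, so that
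\begin{equation}\label{eq:core}
\lambda\bigl(I(C;B\mid A)+I(C;A\mid B)\bigr)<I(C;A,B).
\end{equation}

\subsection{Extension along the strands}

Over a finite field $\mathbb F$ take spaces $Z_1,\dots,Z_s$ of dimension $2$.
Take spaces $E_i$ of dimension $1$ for $i=1,2$, dimension $2$ for
$3\le i\le s+1$, and dimension $0$ for $i>s+1$. Both $E=\bigoplus E_i$ and
$Z=\bigoplus Z_j$ have dimension $2s$. If $\mathbb F$ is large, there is an
invertible linear map $\beta:E\to Z$ all of whose components
$\beta_{ij}:E_i\to Z_j$ are injective. In $E\oplus Z$ put $V_\emptyset=0$,
$V_e=E$, $V_{x_j}=Z_j$, and
\[
V_{p_{ij}}=\{\xi+\beta_{i1}\xi+\dots+\beta_{ij}\xi:\xi\in E_i\},\qquad
V_{\ell_{ij}}=V_{p_{i,j-1}}\oplus Z_j,\qquad
V_{t_i}=\sum_{p\in t_i}V_p .
\]
Then $V_S\cap V_{S'}=V_{S\cap S'}$ for proper closed sets, as one sees by
comparing components. The $E$-component separates different strands.
Injectivity of the $\beta_{ij}$ separates different positions on one strand.
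Invertibility of $\beta$ gives $V_{t_G}\cap V_e=0$.

Choose $y_j\in Z_j$ outside the two lines $\beta_{1j}E_1$ and $\beta_{2j}E_2$.
Put $g_S=y_1+\dots+y_j$ if $S$ is $x_j$, $\ell_{ij}$ or $p_{ij}$. Put
$g_{t_i}=y_1+\dots+y_s$ and $g_e=g_\emptyset=0$. Define functions $W_S$ of
$\omega$ by the following table, and put $W_S=\omega$ for every other proper
$S$.
\[
\begin{array}{l|c@{\qquad}l|c}
S&W_S&S&W_S\\ \hline
e&C&t_i\ (i\in G,\ i\ge2)&D\\
p_{10}&(A,C)&p_{20}&(B,C)\\
\ell_{11}&A&\ell_{21}&B\\
p_{1j}\ (j\ge1),\ \ell_{1j}\ (j\ge2)&(A,D)&
p_{2j}\ (j\ge1),\ \ell_{2j}\ (j\ge2)&(B,D)\\
x_1,\ \ell_{i1}\ (i\ge3)&(A,B)&&
\end{array}
\]
Let $v$ be uniform on $E\oplus Z$ and independent of $\omega$. Let $X_P$ be
constant, and for proper $S$ put
\[
X_S=\bigl(W_S,\ v-Cg_S+V_S\bigr).
\]

We check that this is a realization. If $\emptyset\ne S\subseteq S'\ne P$, then
$W_{S'}$ is a function of $W_S$, $V_S\subseteq V_{S'}$ and
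$g_S-g_{S'}\in V_{S'}$. So $X_{S'}$ is a function of $X_S$. The same is clear
for $S=\emptyset$ and for $S'=P$. Now let $S$ and $S'$ be incomparable, and
suppose that the outcomes $(\omega,v)$ and $(\omega',v')$ agree in $X_S$ and in
$X_{S'}$. We must show that they agree in $X_{S\cap S'}$. Put $w=v-v'$.

\emph{Case 1: $\omega=\omega'$.} Then $w\in V_S\cap V_{S'}=V_{S\cap S'}$, as
required.

\emph{Case 2: the outcomes differ in $D$.} Then $S$ and $S'$ are among $e$,
$p_{10}$, $p_{20}$, $x_1$ and the $\ell_{i1}$. For these sets $g_S\in V_S$, so
$w\in V_{S\cap S'}$. The pair $(W_S,W_{S'})$ cannot contain all of $A,B,C$,
since these determine $D$. This leaves the pairs $\{e,\ell_{11}\}$,
$\{e,\ell_{21}\}$ and $\{\ell_{i1},\ell_{i'1}\}$. Their intersections are
$p_{10}$, $p_{20}$ and $x_1$. In each case $W_{S\cap S'}$ is determined by
$(W_S,W_{S'})$ and $g_{S\cap S'}\in V_{S\cap S'}$, so the outcomes agree in
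$X_{S\cap S'}$.

\emph{Case 3: the outcomes agree in $D$ and differ in $C$.} By symmetry assume
that they agree in $A$, that they differ in $B$, and that $C=1$ at $\omega$.
Then $S$ and $S'$ are among the sets $p_{1j}$ and $\ell_{1j}$ with $j\ge1$ and
$t_i$ with $i\in G$. Moreover $w\in g_S+V_S$ and $w\in g_{S'}+V_{S'}$. The sets
$t_i$ are comparable, so one of $S,S'$ is some $p_{1j}$ or $\ell_{1j}$. Hence
the $E$-component $\xi$ of $w$ lies in $E_1$. Put $z_j=y_j+\beta_{1j}\xi$. By
the choice of $y_j$ this is not zero. The three kinds of sets force the
$Z$-component of $w$ to have the forms
\[
p_{1j}:\ (z_1,\dots,z_j,0,\dots,0),\qquad
\ell_{1j}:\ (z_1,\dots,z_{j-1},*,0,\dots,0),\qquad
t_i:\ (z_1,\dots,z_s).
\]
For incomparable sets, two of these forms are compatible only for the pairs
$\{\ell_{1j},\ell_{1,j+1}\}$ and $\{\ell_{1s},t_i\}$. In both cases $w$ has the
form belonging to the point $S\cap S'$, and $W_{S\cap S'}=(A,D)$. So the
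outcomes agree in $X_{S\cap S'}$.

Thus the $X_S$ form a realization. Each coset $v-Cg_S+V_S$ is uniformly
distributed and independent of $\omega$. Hence, for proper $S$,
\[
d(S)=H(\omega\mid W_S)+\dim V_S\cdot\log|\mathbb F|.
\]
The dimensions cancel in every $\delta_{ij}$. They also cancel in $\Phi$,
because $\dim E=\dim Z$. By the table and \eqref{eq:onebit},
\[
\Phi=H(\omega\mid A,B)-1=-I(C;A,B),\qquad
\Delta=\delta_{11}+\delta_{21}=I(C;B\mid A)+I(C;A\mid B).
\]
By \eqref{eq:core} this contradicts \eqref{eq:lambda}. Therefore $\Ent(L)$ is
not polyhedral.

\end{document}
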